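# Long Run Discounting Determines Smooth Non-Affine Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming with unbounded returns rests on a transversality condition: in the long run, discounting must dominate growth. We show that such a condition can determine preferences completely. Consider continuously differentiable, monotone aggregators that discount the distant future uniformly along bounded plans. Fix a growth factor that is dominated by discounting on some periodic plans and strictly dominates it on others. The list of periodic plans on which transversality holds then determines the whole preference ordering, and the growth factor too, unless the aggregator is affine in future utility in some scale. In the affine case we describe all aggregators with the same list. For real analytic aggregators, with the same exception, preferences are determined by the discount factors of cycles of period at most three near any one constant plan. Period two is not enough, and without analyticity no bound on the period is enough.

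**Keywords:** Recursive Preferences, Dynamic Programming, Transversality, Long Run Discounting, Identification.

**JEL classification:** C61, D15

## 1. Introduction

A recursive program with unbounded returns is well behaved when the future is discounted faster than returns can grow. Boyd (1990) used this comparison to construct utility from an aggregator. Durán (1997) used it to solve the Bellman equation, and stressed that only asymptotic rates matter. Later work has replaced the Lipschitz constant of the aggregator by long run measures of discounting (Stachurski and Zhang, 2021; Bloise, Le Van and Vailakis, 2024; Peng, Stachurski and Yeh, 2026).

In these arguments discounting is one ingredient of preferences and the one-stage return is another. For an affine aggregator $u(a)+\delta(a)\lambda$ this is literally so, since $u$ can be changed while $\delta$ is left alone. All the worked examples in Durán (1997) are of this kind. A general aggregator has only an implicit discount factor, which varies with the plan. We ask how much of the aggregator is contained in the long run behavior of that factor.

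For smooth monotone aggregators that discount the distant future, the answer is all of it, except in the affine case. Theorem 3.1 shows that even the values of the long run discount factors are not needed. It suffices to know which periodic plans satisfy one transversality condition, provided that some satisfy it and others strictly violate it. Theorem 4.1 shows that for analytic aggregators the values on cycles of period at most three suffice. Two non-affine aggregators that agree in either sense have the same optimal plans under every technology for which both utilities are well defined, including technologies with sustained growth.

The remainder of this section explains the data and the idea of the proof. Section 2 sets out the model. Section 3 proves the first theorem. Section 4 proves the second and shows that it is sharp. Section 5 discusses limitations and earlier work.

### 1.1. Discounting around a cycle

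Let $U(a_0,a_1,\dots)=W(a_0,U(a_1,a_2,\dots))$, and let $p_t$ be the marginal utility of consumption at date $t$. If the plan repeats a cycle $\omega$ of $n$ actions, then $p_{t+n}=\delta(\omega)p_t$ for a number $\delta(\omega)$ that does not depend on the utility scale. This number is the price of an $n$-period bond in an economy whose endowment follows the cycle.

A payoff that grows by a factor $\gamma$ per period has finite present value exactly when
$$\gamma^n\delta(\omega)<1 .$$
With additive returns and $\gamma=A^\theta$, this is the inequality $\delta A^\theta<1$ that Durán obtains for the AK model. With a general aggregator it may hold on some cycles and fail on others. Our first theorem uses only these yes or no answers. It uses no short term interest rates and no relative prices of goods within a period.

### 1.2. Why discounting reveals tastes

The one-stage discount factor $W_\lambda(a_t,U_{t+1})$ depends on the future only through its utility. If this dependence is genuine, discounting today measures the utility of the continuation, so two aggregators that discount alike should have the same indifference sets. The difficulty is that a single factor $W_\lambda$ changes with the utility scale, and we are given only products of such factors around cycles.

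The proof runs the two aggregators side by side on the plane of pairs of utilities. If their rankings differ, finitely many actions can steer the pair exactly to any point of an open set. Agreement on cycles then produces a potential function on that set. The mixed differences of the potential over rectangles are unchanged by postponement, while postponement shrinks rectangles to points. Hence the mixed differences vanish, and this forces both aggregators to be affine.

## 2. Smooth aggregators

### 2.1. The model

The set of actions $D\subset\mathbb R^m$ is nonempty, open and convex. Utility takes values in an open interval $\Lambda$. Either set may be unbounded. As in Lucas and Stokey (1984), the primitive is an aggregator $W:D\times\Lambda\to\Lambda$. We write $W_\lambda$ for its derivative in future utility and $W_1$ for its derivative in the first coordinate $a^1$ of the action.

Put $w_a=W(a,\cdot)$. For a word $\omega=(a_0,\dots,a_{n-1})\in D^n$ put
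$$w_\omega=w_{a_0}\circ\cdots\circ w_{a_{n-1}} .$$
Concatenation of words is written as a product, so $w_{\omega\omega'}=w_\omega\circ w_{\omega'}$. Assume:

**(A1)** $W$ is continuously differentiable, with $W_\lambda>0$ and $W_1>0$.

**(A2)** For all compact $E\subset D$ and $K\subset\Lambda$, $\ \sup\{w_\omega'(\lambda):\omega\in E^n,\ \lambda\in K\}\to0$ as $n\to\infty$.

**(A3)** Every $w_a$ has a fixed point, and every point of $\Lambda$ is fixed by some $w_a$.

Assumption (A2) holds if $W$ has a Lipschitz constant below one in $\lambda$, but it also allows $W_\lambda>1$ in places. Assumption (A3) says that $\Lambda$ is the set of utilities of constant plans. All aggregators below satisfy (A1)–(A3).

### 2.2. Cycles and transversality

**Lemma 2.1.**

*(a) Every $w_\omega$ has a unique fixed point $\ell(\omega)$, and $\delta(\omega):=w_\omega'(\ell(\omega))$ lies in $(0,1)$. Uniformly on compact sets, $w_\omega^k\to\ell(\omega)$ and $k^{-1}\log (w_\omega^k)'\to\log\delta(\omega)$.*

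*(b) The map $a\mapsto\ell(a)$ is $C^1$, and analytic if $W$ is, with $\partial\ell/\partial a^1>0$. The point $w_a(\lambda)$ lies between $\lambda$ and $\ell(a)$. Hence any interval containing $\ell(E)$ is mapped into itself by every $w_a$ with $a\in E$.*

*(c) For all $\lambda,\mu\in\Lambda$ there is a word $\omega$ with $w_\omega(\lambda)=\mu$.*

**Proof.** By (A2), the length of $w_\omega^k(K)$ tends to zero for each compact interval $K$. So a fixed point, if it exists, is unique and attracts compact sets uniformly. Also by (A2), the derivative there is below one. The last limit in (a) then follows from the chain rule and the continuity of $w_\omega'$.

For a single action, existence is given by (A3). The implicit function theorem gives the regularity of $\ell$ and the formula $\partial\ell/\partial a^1=W_1/(1-\delta(a))$. The orbits of an increasing map are monotone, which proves the rest of (b). Every $w_\omega$ therefore maps some compact interval into itself, and so has a fixed point.

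For (c), choose $a,b$ with $\ell(a)<\mu<\ell(b)$. For large $k$ we have $w_a^k(\lambda)<\mu<w_b^k(\lambda)$. Hence $w_c^k(\lambda)=\mu$ for some $c$ on the segment from $a$ to $b$. Q.E.D.

Call a plan *bounded* if its actions lie in a compact subset of $D$. By (A2) and part (b), a bounded plan has a utility
$$U(\mathbf a)=\lim_{N\to\infty}w_{a_0}\circ\cdots\circ w_{a_{N-1}}(\lambda), \tag{2.1}$$
which does not depend on $\lambda$. With $\lambda_t=U(a_t,a_{t+1},\dots)$, the marginal utility of the first good at date $t$ is
$$p_t=W_1(a_t,\lambda_{t+1})\prod_{j<t}W_\lambda(a_j,\lambda_{j+1}). \tag{2.2}$$
We identify a word $\omega\in D^n$ with the plan that repeats it, and call it a *cycle of period $n$*. On this plan (2.2) gives $p_{t+n}=\delta(\omega)p_t$.

A *growth factor* is a continuous function $\gamma:D\to(0,\infty)$. It may be constant or, as in endogenous growth, depend on the action. Put
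$$S(\omega)=\log\delta(\omega)+\sum_{t=0}^{n-1}\log\gamma(a_t).$$
If a positive weight evolves by $\psi_{t+1}=\gamma(a_t)\psi_t$, then $p_t\psi_t\to0$ along the cycle if and only if $S(\omega)<0$. In that case we say that *transversality holds on $\omega$*. We call $\gamma$ *informative* for $W$ if $S$ takes both a negative and a positive value.

### 2.3. The case of affine aggregators

A *change of scale* is a $C^1$ function $g$ on $\Lambda$ with $g'>0$. Two aggregators $W$ and $\tilde W$ with the same action set are *equivalent* if a change of scale maps $\Lambda$ onto $\tilde\Lambda$ and satisfies
$$g(W(a,\lambda))=\tilde W(a,g(\lambda)).$$
Equivalent aggregators rank bounded plans identically, and $\tilde\delta(\omega)=\delta(\omega)$ for all $\omega$. Throughout, a tilde marks objects that belong to $\tilde W$.

We call $W$ *affine* if some change of scale satisfies
$$g(W(a,\lambda))=u(a)+\delta(a)g(\lambda),$$
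and *additive* if in addition $\delta(a)$ is constant. The affine class is that of Uzawa (1968) and Epstein (1983). In it $\delta(\omega)=\prod_t\delta(a_t)$, whatever $u$ may be. For example, the aggregators $a^\theta+\delta\lambda$ with a common $\delta$ and different $\theta\in(0,1)$ discount all cycles alike but rank plans differently. Any identification theorem must therefore make an exception for this class.

## 3. Identification by transversality

There is no other exception.

**Theorem 3.1.** *Let $W$ and $\tilde W$ satisfy (A1)–(A3) on the same action set. Let $\gamma$ and $\tilde\gamma$ be growth factors, with $\gamma$ informative for $W$. Then $(W,\gamma)$ and $(\tilde W,\tilde\gamma)$ satisfy transversality on the same cycles if and only if one of the following holds:*

*(i) $W$ is not affine, $\tilde W$ is equivalent to $W$, and $\tilde\gamma=\gamma$;*

*(ii) both aggregators are affine, and there is $c>0$ such that $\tilde\gamma(a)\tilde\delta(a)=(\gamma(a)\delta(a))^c$ for all $a$.*

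*For the "only if" part it suffices that they agree on all cycles of sufficiently large period.*

We first pass from signs to rates, and then from rates to preferences.

### 3.1. From signs to rates

For words $\omega_1,\dots,\omega_r$ and positive integers $k_1,\dots,k_r$,
$$\lim_{N\to\infty}\frac1N\,S\big(\omega_1^{Nk_1}\cdots\omega_r^{Nk_r}\big)=\sum_i k_iS(\omega_i). \tag{3.1}$$
Indeed, by Lemma 2.1(b) all utility levels along these cycles lie in one compact interval. The chain rule splits $S$ into one term for each block, and Lemma 2.1(a) applies to each term.

**Lemma 3.2.** *Suppose that $\gamma$ is informative for $W$, and that $S(\omega)<0\iff\tilde S(\omega)<0$ for all sufficiently long words. Then $\tilde S=cS$ on all words, for some $c>0$.*

**Proof.** Let $\mathcal C\subset\mathbb R^2$ be the convex cone generated by the points $(S(\omega),\tilde S(\omega))$. By (3.1) and the hypothesis, no combination of these points with positive integer coefficients lies in $\{(x,y):xy<0\}$. That set is an open cone, so it does not meet $\mathcal C$.

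Choose $\omega_-$ with $S(\omega_-)<0$. Both $S$ and $\tilde S$ are multiplied by $N$ when a word is repeated $N$ times, so $\tilde S(\omega_-)<0$ as well. Let $P=(S(\omega_-),\tilde S(\omega_-))$ and $c=\tilde S(\omega_-)/S(\omega_-)>0$.

Let $Q\in\mathcal C$ have a positive first coordinate. The ray $Q+tP$, $t\geq0$, lies in $\mathcal C$ and crosses the line $x=0$. It must cross at the origin, since otherwise it would contain points with $xy<0$. Hence $Q$ lies on the line $y=cx$.

Such a point $Q$ exists because $\gamma$ is informative. Any other point of $\mathcal C$ acquires a positive first coordinate when a large multiple of $Q$ is added, so it lies on the same line. Q.E.D.

### 3.2. From rates to preferences

**Proposition 3.3.** *Let $\gamma$ and $\tilde\gamma$ be any growth factors. If $\tilde S=cS$ for some $c>0$, then $W$ and $\tilde W$ are equivalent or both are affine.*

**Proof.** On $Z=\Lambda\times\tilde\Lambda$ define
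$$\Phi_\omega(\lambda,\tilde\lambda)=(w_\omega(\lambda),\tilde w_\omega(\tilde\lambda)).$$
Fix an action $b$ and put $z_0=(\lambda_0,\tilde\lambda_0)=(\ell(b),\tilde\ell(b))$. Consider the $C^1$ maps $P_n:D^n\to Z$ given by $P_n(\omega)=\Phi_\omega(z_0)$.

*Case 1: no $P_n$ has rank two at any point.* We show that the aggregators are equivalent. The first component of $P_n$ has a nonzero gradient, because $W_1>0$. Hence the second component is constant along every $C^1$ path on which the first is constant.

Let $b(s)=b+s\mathbf e$, where $\mathbf e$ is the first unit vector. For small $s$ the formula
$$g_0\big(W(b(s),\lambda_0)\big)=\tilde W(b(s),\tilde\lambda_0)$$
defines a $C^1$ function near $\lambda_0$ with $g_0'>0$. The implicit function theorem gives a $C^1$ function $s(\mu,\nu)$, defined and small for $\mu,\nu$ near $\lambda_0$, such that $W(b(s(\mu,\nu)),\mu)=\nu$.

Given $\omega\in D^n$, let $\omega_\tau$, $0\le\tau\le1$, be the segment in $D^n$ from $b^n$ to $\omega$. Put
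$$\mu_\tau=w_b^k\big(w_{\omega_\tau}(\lambda_0)\big),\qquad \nu=w_b(\mu_1).$$
For large $k$, all these points are close to $\lambda_0$. Along the path of words $b(s(\mu_\tau,\nu))\,b^k\,\omega_\tau$, the first component of $P_{n+k+1}$ equals $\nu$, so the second component is constant. At $\tau=0$ it equals $g_0(\nu)$. At $\tau=1$ we have $s=0$. Therefore
$$\tilde w_b^{k+1}\big(\tilde w_\omega(\tilde\lambda_0)\big)=g_0\Big(w_b^{k+1}\big(w_\omega(\lambda_0)\big)\Big)\qquad\text{for all large }k .$$

Applying this to two words with a common $k$ gives
$$w_\omega(\lambda_0)\le w_{\omega'}(\lambda_0)\iff \tilde w_\omega(\tilde\lambda_0)\le\tilde w_{\omega'}(\tilde\lambda_0).$$
By Lemma 2.1(c), the rule $g(w_\omega(\lambda_0))=\tilde w_\omega(\tilde\lambda_0)$ thus defines an increasing bijection from $\Lambda$ to $\tilde\Lambda$. It satisfies $g\circ w_a=\tilde w_a\circ g$ and agrees with $g_0$ near $\lambda_0$. Near any given point we have $\tilde w_b^k\circ g=g_0\circ w_b^k$ for large $k$. So $g$ is $C^1$ with $g'>0$.

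*Case 2: some $P_n$ has rank two at a word $\eta$.* We show in four steps that both aggregators are affine.

*Step 1: steering.* Put $z_1=\Phi_\eta(z_0)$. The implicit function theorem gives a neighborhood $V$ of $z_0$, an open rectangle $R$ around $z_1$, and a continuous map $(z',z)\mapsto\eta(z',z)\in D^n$ on $R\times V$ such that $\Phi_{\eta(z',z)}(z)=z'$.

Iterates of $\Phi_b$ bring every point of $Z$ into $V$. This has two consequences. First, every point of $Z$ is sent to $z_1$ by some word. Second, for $z'\in R$ there is a word $\theta(z')$, of fixed length and continuous in $z'$, that sends $z_1$ to $z'$. The word $\pi=\theta(z_1)$ fixes $z_1$, so by Lemma 2.1(a) the iterates of $\Phi_\pi$ converge to $z_1$ uniformly on compact subsets of $Z$.

Let $O$ be the set of all points $\Phi_\omega(z_1)$. It contains $R$ and is mapped into itself by every $\Phi_\omega$. It is the union of the open rectangles $\Phi_\omega(R)$, so it is open. By Lemma 2.1(c) it projects onto $\Lambda$ and onto $\tilde\Lambda$.

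*Step 2: a potential.* For $z=(\lambda,\tilde\lambda)$ and $\omega=(a_t)$ define
$$C(\omega,z)=c\Big[\log w_\omega'(\lambda)+\sum_t\log\gamma(a_t)\Big]-\Big[\log\tilde w_\omega'(\tilde\lambda)+\sum_t\log\tilde\gamma(a_t)\Big].$$
The chain rule gives $C(\omega\omega',z)=C(\omega,\Phi_{\omega'}z)+C(\omega',z)$. If $\Phi_\omega z=z$, then $C(\omega,z)=cS(\omega)-\tilde S(\omega)=0$.

For $z\in O$ put $h(z)=C(\omega,z_1)$, where $\omega$ is any word sending $z_1$ to $z$. The choice does not matter: if $\rho$ sends $z$ back to $z_1$, then $C(\omega,z_1)=-C(\rho,z)$. It follows that
$$C(\omega,z)=h(\Phi_\omega z)-h(z)\qquad\text{for all }z\in O\text{ and all }\omega. \tag{3.2}$$
On $R$ we have $h(z)=C(\theta(z),z_1)$, so $h$ is continuous there.

*Step 3: separability.* For a rectangle $Q=[\lambda,\mu]\times[\tilde\lambda,\tilde\mu]\subset O$, let
$$\square h(Q)=h(\lambda,\tilde\lambda)-h(\lambda,\tilde\mu)-h(\mu,\tilde\lambda)+h(\mu,\tilde\mu).$$
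The function $C(\omega,\cdot)$ is a function of $\lambda$ plus a function of $\tilde\lambda$, so its mixed differences vanish. By (3.2), $\square h(Q)=\square h(\Phi_\pi^jQ)$ for every $j$. The rectangles $\Phi_\pi^jQ$ shrink to $z_1$, where $h$ is continuous. Hence $\square h(Q)=0$.

Extend $h$ to all of $Z$ by
$$h(z)=h(\Phi_\pi^jz)-C(\pi^j,z),$$
where $j$ is any integer with $\Phi_\pi^jz\in O$. By (3.2), this is independent of $j$ and agrees with the original function on $O$. Any compact rectangle is mapped into $R$ by a single $\Phi_\pi^j$. So the extension is continuous and all its mixed differences vanish. We can therefore write
$$h(\lambda,\tilde\lambda)=cF(\lambda)-\tilde F(\tilde\lambda)$$
on $Z$, with $F$ and $\tilde F$ continuous.

*Step 4: the affine scales.* For a single action $a$ and $(\lambda,\tilde\lambda)\in O$, equation (3.2) becomes
$$c\big[\log\gamma(a)+\log w_a'(\lambda)+F(\lambda)-F(w_a(\lambda))\big]=\log\tilde\gamma(a)+\log\tilde w_a'(\tilde\lambda)+\tilde F(\tilde\lambda)-\tilde F(\tilde w_a(\tilde\lambda)).$$
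Since $O$ is open and projects onto $\Lambda$, the left side is locally constant on $\Lambda$, and hence constant. Evaluating it at $\ell(a)$ gives
$$w_a'(\lambda)\,e^{-F(w_a(\lambda))}=\delta(a)\,e^{-F(\lambda)} .$$
Let $g$ be a primitive of $e^{-F}$. Then $(g\circ w_a)'=\delta(a)g'$, so $W$ is affine. The right side gives the same conclusion for $\tilde W$. Q.E.D.

If two aggregators rank bounded plans identically, the image of every $P_n$ lies in an increasing curve, so Case 1 applies. Equivalence therefore means exactly that preferences are the same.

**Corollary 3.4.** *The following are equivalent: (a) $W$ is affine; (b) $\delta(\omega)$ does not depend on the order of the actions in $\omega$; (c) $\delta(\omega)=\prod_t\delta(a_t)$ for every word. In particular, $W$ is additive if and only if the per-period factor $\delta(\omega)^{1/n}$ is the same on all cycles.*

**Proof.** Clearly (a) implies (b). Under (b),
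$$N\log\delta(\omega)=\log\delta(\omega^N)=\log\delta(a_0^N\cdots a_{n-1}^N),$$
and (3.1) with $\gamma=1$ gives (c).

Under (c), take $\tilde W(a,\tilde\lambda)=(a^1+\tilde\lambda)/2$ on $\tilde\Lambda=\{a^1:a\in D\}$, with $\gamma=1$ and $\tilde\gamma(a)=2\delta(a)$. Then $\tilde S=S$. Since $\tilde W$ is affine, both alternatives in Proposition 3.3 make $W$ affine. The last assertion follows, because a constant per-period factor implies (c). Q.E.D.

Every non-additive aggregator thus has an interval of informative constant growth factors: take $1/\gamma$ strictly between two values of $\delta(\omega)^{1/n}$.

**Proof of Theorem 3.1.** Under (i) we have $\tilde S=S$, and under (ii) we have $\tilde S=cS$. This proves sufficiency.

Conversely, Lemma 3.2 gives $\tilde S=cS$. If $W$ is affine, then so is $\tilde W$ by Proposition 3.3, and words of length one give (ii).

If $W$ is not affine, the proposition makes the two aggregators equivalent. Then $\tilde\delta=\delta$, and
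$$(c-1)\log\delta(\omega)=\sum_t\big(\log\tilde\gamma(a_t)-c\log\gamma(a_t)\big).$$
If $c\ne1$, this gives condition (c) of Corollary 3.4, and $W$ would be affine. So $c=1$ and $\tilde\gamma=\gamma$. Q.E.D.

### 3.3. Programs with growth

The data in Theorem 3.1 concern bounded plans, but the conclusion extends to unbounded ones. Take any technology with actions in $D$. Suppose that, for both aggregators and every feasible plan, the limit (2.1) exists and is independent of $\lambda$. This is the case under the weighted growth conditions of Durán (1997, Proposition 3.1) with a Lipschitz constant below one.

In case (i), extend $g$ to an increasing homeomorphism between the closures of $\Lambda$ and $\tilde\Lambda$ in the extended real line. Passing to the limit in (2.1) gives $\tilde U=g\circ U$ on all feasible plans. The value functions then satisfy $\tilde v=g\circ v$, and the two programs have the same optimal plans.

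The theorem also turns symmetries of discounting into symmetries of preferences. The symmetry associated with balanced growth is homotheticity (see Dolmas, 1996).

**Corollary 3.5.** *Let $D$ be a cone, let $W$ be non-affine, and let $\gamma$ be an informative constant. Preferences over bounded plans are homothetic if and only if the set of cycles on which transversality holds is invariant under $\omega\mapsto s\omega$ for every $s>0$.*

**Proof.** The aggregator $\tilde W(a,\lambda)=W(sa,\lambda)$ has $\tilde U(\mathbf a)=U(s\mathbf a)$ and $\tilde\delta(\omega)=\delta(s\omega)$. Apply Theorem 3.1 with $\tilde\gamma=\gamma$. Q.E.D.

## 4. Three-stage cycles

The previous argument uses cycles of arbitrary length. For analytic aggregators, short cycles of small amplitude suffice if their discount factors are known exactly.

**Theorem 4.1.** *Let $W$ and $\tilde W$ be real analytic and satisfy (A1)–(A3) on the same action set. Suppose that $\tilde\delta(\omega)=\delta(\omega)$ for all cycles of period at most three with actions in some nonempty open set $D_0\subset D$. Then $W$ and $\tilde W$ are equivalent, or both are affine with $\tilde\delta(a)=\delta(a)$ on $D$.*

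### 4.1. One good

With one good, utility can be measured by the equivalent constant level of consumption.

**Lemma 4.2.** *Let $D=\Lambda=\tilde\Lambda$ be an interval, and let $W,\tilde W$ be analytic with $\ell(a)=\tilde\ell(a)=a$. Suppose that $\tilde\delta=\delta$ on all cycles of period at most three. Then $W=\tilde W$ or both are affine.*

**Proof.** *Step 1: a normal form.* Expand
$$W(a,a+d)=a+\delta(a)d+q_2(a)d^2+q_3(a)d^3+\cdots,$$
and likewise $\tilde W$, which has the same $\delta(a)$. Let $f$ be a primitive of $2q_2/(\delta(1-\delta))$, and put
$$H(a,d)=\log W_\lambda(a,a+d)-\log\delta(a)-f(a+d)+f(W(a,a+d)).$$
Then $H(a,0)=0$ and $H_d(a,0)=2q_2/\delta-(1-\delta)f'=0$. So $H=\sum_{j\ge2}H_j(a)d^j$ near $d=0$, with analytic coefficients. Define $\tilde H$ in the same way.

If all the $H_j$ vanish identically, then $H\equiv0$, and $W$ is affine in the scale with $g'=e^f$. The same holds for $\tilde W$. We may therefore assume that there is a least $k\ge2$ for which $H_k$ or $\tilde H_k$ is not identically zero. We shall prove that $W=\tilde W$.

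Along a cycle, with indices taken modulo its period, write $\lambda_t=W(a_t,\lambda_{t+1})$ and $d_t=\lambda_{t+1}-a_t$. The terms in $f$ cancel around the cycle, so
$$\log\delta(\omega)=\sum_t\log\delta(a_t)+\sum_tH(a_t,d_t).$$
Consequently, for periods two and three,
$$\sum_tH(a_t,d_t)=\sum_t\tilde H(a_t,\tilde d_t). \tag{4.1}$$

*Step 2: small cycles.* Fix $a$ and write $\delta=\delta(a)$. Let $\xi\in\mathbb R^n$ have zero sum, where $n$ is 2 or 3. Then there is $y\in\mathbb R^n$ with
$$y_t-y_{t-1}=\xi_{t-1}-\delta\xi_t\qquad\text{for all }t \text{ modulo } n .$$
Consider the cycle $a_t=a+\varepsilon y_t$. By the implicit function theorem, $d_t$ and $\tilde d_t$ are analytic in $\varepsilon$ and vanish at $\varepsilon=0$. They satisfy
$$a_{t-1}+d_{t-1}=a_t+\delta(a_t)d_t+q_2(a_t)d_t^2+O(\varepsilon^3)$$
and the corresponding equation with tildes.

Since $\delta<1$, the first order equations have a unique solution. Thus both $d_t$ and $\tilde d_t$ equal $\varepsilon\xi_t+O(\varepsilon^2)$. Subtracting the two equations gives
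$$d_{t-1}-\tilde d_{t-1}=\delta(d_t-\tilde d_t)+\varepsilon^2(q_2-\tilde q_2)(a)\,\xi_t^2+O(\varepsilon^3),$$
and hence
$$d_t-\tilde d_t=\varepsilon^2(q_2-\tilde q_2)(a)\,E_t+O(\varepsilon^3),\qquad E_t=\sum_{j\ge1}\delta^{j-1}\xi_{t+j}^2 . \tag{4.2}$$

*Step 3: the quadratic coefficient.* The terms of order $\varepsilon^k$ in (4.1) give $(H_k-\tilde H_k)(a)\sum_t\xi_t^k=0$. For $\xi=(2,-1,-1)$ the sum is nonzero. As $a$ was arbitrary, $H_k\equiv\tilde H_k$, and this function is not identically zero.

Using this identity and (4.2), the terms of order $\varepsilon^{k+1}$ in (4.1) give
$$X\sum_t\xi_t^{k-1}E_t+Y\sum_t\xi_t^{k+1}=0, \tag{4.3}$$
where
$$X=kH_k(a)\,(q_2-\tilde q_2)(a),\qquad Y=(H_{k+1}-\tilde H_{k+1})(a).$$
Neither $X$ nor $Y$ depends on $n$ or $\xi$. For the three-cycle $\xi=(1,-1,0)$ we have
$$E_0=\frac{1+\delta^2}{1-\delta^3},\qquad E_1=\frac{\delta+\delta^2}{1-\delta^3}.$$
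If $k$ is even, (4.3) reads $X(1-\delta)/(1-\delta^3)=0$, so $X=0$.

If $k$ is odd, we also use the two-cycle $\xi=(1,-1)$, for which $E_0=E_1=1/(1-\delta)$. The two instances of (4.3) are
$$X\,\frac{1+\delta+2\delta^2}{1-\delta^3}+2Y=0,\qquad X\,\frac{2+2\delta+2\delta^2}{1-\delta^3}+2Y=0 .$$
Again $X=0$. Thus $H_k\,(q_2-\tilde q_2)\equiv0$, and analyticity gives $q_2\equiv\tilde q_2$.

*Step 4: the higher coefficients.* Suppose that $r\ge3$ is the least index with $q_r\not\equiv\tilde q_r$. On the cycles of Step 2,
$$d_{t-1}-\tilde d_{t-1}=(\delta+O(\varepsilon))(d_t-\tilde d_t)+O(\varepsilon^r),$$
so $d_t-\tilde d_t=O(\varepsilon^r)$. Therefore
$$0=\log\delta(\omega)-\log\tilde\delta(\omega)=\frac r\delta\,(q_r-\tilde q_r)(a)\,\varepsilon^{r-1}\sum_t\xi_t^{r-1}+O(\varepsilon^r).$$
Taking $\xi=(2,-1,-1)$ gives $q_r(a)=\tilde q_r(a)$ for every $a$, a contradiction. All coefficients agree, and $W=\tilde W$ by analyticity. Q.E.D.

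### 4.2. Many goods

We use Koenigs's theorem (Milnor, 2006, Theorem 8.2) in its real form. If an analytic map $w$ has a fixed point with derivative $\delta\in(0,1)$, then near that point there is an analytic $\phi$, vanishing there and with $\phi'>0$, such that $\phi\circ w=\delta\phi$.

**Proof of Theorem 4.1.** Fix $b\in D_0$ and put $\delta=\delta(b)=\tilde\delta(b)$. The Koenigs function of $w_b$ extends to an analytic change of scale on all of $\Lambda$, by the formula $\phi=\delta^{-j}\phi\circ w_b^j$. After changing both scales we may assume that $0\in\Lambda\cap\tilde\Lambda$ and
$$w_b(\lambda)=\delta\lambda,\qquad\tilde w_b(\lambda)=\delta\lambda .$$
Multiplying the second scale by a positive constant, we may also assume that $\partial\ell/\partial a^1=\partial\tilde\ell/\partial a^1$ at $b$.

For $u\in\mathbb R^m$ with $\|u\|<1$, consider the curve $a(s)=b+s\mathbf e+s^2u$. The functions $\chi(s)=\ell(a(s))$ and $\tilde\chi(s)=\tilde\ell(a(s))$ are analytic, vanish at zero, and have the same positive derivative there. On a small interval around zero, the aggregators
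$$(s,x)\mapsto\chi^{-1}\big(W(a(s),\chi(x))\big),\qquad (s,x)\mapsto\tilde\chi^{-1}\big(\tilde W(a(s),\tilde\chi(x))\big)$$
satisfy (A1)–(A3) and the hypotheses of Lemma 4.2. So they are equal or both affine.

If they are equal, then $g=\tilde\chi\circ\chi^{-1}$ satisfies $g\circ w_{a(s)}=\tilde w_{a(s)}\circ g$ near zero. At $s=0$ this says $g(\delta\lambda)=\delta g(\lambda)$. Since $g'(0)=1$, the function $g$ is the identity. Hence $W=\tilde W$ at $(a(s),\lambda)$ for all small $(s,\lambda)$.

If they are affine, some local change of scale satisfies $(g\circ w_{a(s)})'=\delta(a(s))g'$. At $s=0$ this says $g'(\delta\lambda)=g'(\lambda)$, so $g'$ is constant. Hence $W_{\lambda\lambda}=0$ at $(a(s),\lambda)$ for all small $(s,\lambda)$, and the same holds for $\tilde W$.

In either case the analytic function
$$G=(W-\tilde W)\,(W_{\lambda\lambda}^2+\tilde W_{\lambda\lambda}^2),$$
defined on $D\times(\Lambda\cap\tilde\Lambda)$, vanishes at $(a(s),\lambda)$ for all small $(s,\lambda)$. Choose $s_0>0$ such that all these curves remain in $D$ for $|s|<2s_0$. By analyticity in $(s,\lambda)$, we have $G(b+s_0\mathbf e+s_0^2u,\lambda)=0$ for every $\lambda\in\Lambda\cap\tilde\Lambda$. As $u$ varies, these points fill an open set. Hence $G\equiv0$, and since its domain is connected, one of its two analytic factors vanishes identically.

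If the first factor vanishes, then $\ell=\tilde\ell$ near $b$, and so on all of $D$. By (A3), $\Lambda=\tilde\Lambda$, and therefore $W=\tilde W$.

If the second factor vanishes, both aggregators are affine on their whole domains, by analyticity. The equality $\delta(a)=\tilde\delta(a)$ extends from $D_0$ to $D$ for the same reason. Q.E.D.

### 4.3. Two examples

**Period two is not enough.** On $D=\Lambda=(0,\infty)$ let
$$W(a,\lambda)=\frac{2a(\lambda+a)}{2\lambda+3a},\qquad \tilde W(a,\lambda)=\frac{a(3\lambda+2a)}{2\lambda+2a}.$$
Both are analytic, increasing and homogeneous of degree one, with unbounded returns. We have $W_\lambda\le2/9$ and $\tilde W_\lambda\le1/2$. The utilities of constant plans are
$$\ell(a)=\frac{\sqrt{17}-1}{4}\,a,\qquad\tilde\ell(a)=\frac{\sqrt{17}+1}{4}\,a .$$
So (A1)–(A3) hold. The maps $w_a$ and $\tilde w_a$ are linear fractional, with matrices
$$B(a)=\begin{pmatrix}2&2a\\2/a&3\end{pmatrix},\qquad \tilde B(a)=\begin{pmatrix}3&2a\\2/a&2\end{pmatrix}.$$

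The discount factor of a cycle is the ratio of the smaller to the larger eigenvalue of the corresponding matrix product. Both matrices have trace 5 and determinant 2. Both $B(a)B(b)$ and $\tilde B(a)\tilde B(b)$ have trace $13+4(a/b+b/a)$. Hence the discount factors agree on all cycles of period one or two.

Since $\delta(a)$ is constant and $\delta(a,b)$ is not, neither aggregator is affine. An equivalence would send $\ell(a)$ to $\tilde\ell(a)$, so it would be multiplication by the irrational number $\kappa=(\sqrt{17}+1)/(\sqrt{17}-1)$. But letting $\lambda\to\infty$ in $\kappa W(a,\lambda)=\tilde W(a,\kappa\lambda)$ gives $\kappa=3/2$. The two aggregators are therefore not equivalent.

**Without analyticity, no bound on the period is enough.** Fix $N\geq1$. Let $D=\Lambda=(0,1)$ and $W(a,\lambda)=(a+\lambda)/2$. On a cycle of period at most $N$,
$$1-\lambda_{t+1}=\sum_{j\ge1}2^{-j}(1-a_{t+j})\ge2^{-N}(1-a_t).$$
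The pairs $(a_t,\lambda_{t+1})$ therefore avoid the open set $\{a<1/2,\ \lambda>1-2^{-N-1}\}$. Obtain $\tilde W$ by adding to $W$ a nonzero $C^\infty$ function, small in the $C^1$ norm and with compact support in that set. Then $\tilde W$ satisfies (A1)–(A3), and it has the same utilities and discount factors as $W$ on all these cycles.

An equivalence would have to be the identity, because $\ell(a)=\tilde\ell(a)=a$. So there is none. Nor is $\tilde W$ affine. For $a>1/2$, an affine scale would satisfy $g'((a+\lambda)/2)=g'(\lambda)$, which makes $g'$ constant. The perturbation would then be affine in $\lambda$, which is impossible for a nonzero function with compact support.

## 5. Some comments

### 5.1. A single path

Cycles need not be observed directly. Call a bounded plan *rich in $D_0$* if every finite word over $D_0$ is a limit of blocks of its consecutive actions. Almost every sequence of independent draws from a distribution whose support is a compact subset of $D$ containing $D_0$ has this property. The plan is evaluated here under perfect foresight.

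**Corollary 5.1.** *Let $W$ and $\tilde W$ be analytic and satisfy (A1)–(A3). Suppose that $\log(p_t/\tilde p_t)$ is bounded along one bounded plan that is rich in a nonempty open set $D_0$. Then the aggregators are equivalent or both are affine.*

**Proof.** The actions and continuation utilities remain in compact sets. By (2.2), the sums of $\log W_\lambda-\log\tilde W_\lambda$ over all blocks of consecutive dates are bounded in absolute value by one constant $L$.

Let $\omega$ be a word over $D_0$. Taking blocks that converge to $\omega^k$ and passing to a subsequence gives
$$\big|\log(w_\omega^k)'(\mu_k)-\log(\tilde w_\omega^k)'(\tilde\mu_k)\big|\le L,$$
with $\mu_k$ and $\tilde\mu_k$ in fixed compact intervals. Divide by $k$ and use Lemma 2.1(a) to obtain $\delta(\omega)=\tilde\delta(\omega)$. Theorem 4.1 now applies. Q.E.D.

### 5.2. Limitations

These are exact identification results for deterministic preferences. They give no bound on the effect of errors in the data, and the proofs use a continuum of actions.

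The growth factor in Theorem 3.1 is a test, and need not be the growth rate of any economy under study. A factor that is discounted uniformly on all plans, as in a weighted contraction argument, is not informative.

The second example in Section 4.3 has bounded returns. We do not know whether a fixed period suffices for smooth aggregators when one-stage returns are unbounded both above and below.

### 5.3. Earlier work

Koopmans (1960) derived additive utility by adding an independence postulate to those of recursive utility; Bleichrodt, Rohde and Wakker (2008) give a version that allows unbounded utility. Epstein (1983) obtained the affine class from stationary preferences over lotteries. Under (A1)–(A3), Corollary 3.4 characterizes both classes by discounting alone.

The methods have antecedents in dynamical systems. Recovering a potential from vanishing sums on periodic orbits is the idea of Livšic (1972). That nonlinear systems can be rigid while linear ones are not is a theme of Sullivan (1987) and of Gogolev and Rodriguez Hertz (2023). Those rigidity results start from a topological or measurable conjugacy and improve its regularity, assuming more than a continuous derivative. In our setting a conjugacy between the utility intervals says that preferences agree, so its existence is the conclusion. Exact steering in Proposition 3.3 takes the place of the usual Hölder estimates.

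Finally, the number three has a classical counterpart. The traces of all products in a family of $2\times2$ unimodular matrices are determined by the traces of products of at most three of them (Vogt, 1889). That fact concerns linear fractional aggregators such as those in Section 4.3. Theorem 4.1 shows that the same period suffices for all analytic aggregators satisfying (A1)–(A3).
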